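# Short Convergence Proofs for a Hybrid Newton-Type Method, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the convergence properties of Pieraccini's hybrid method for equations $\Phi(G(x))=0$, where $\Phi$ and $G'$ are locally Lipschitzian. If the merit function is continuously differentiable and its initial level set is compact and contains only isolated stationary points, then every accumulation point of the iterates is stationary. If the iterates converge to a solution where $\Phi$ is semismooth and all pseudo Jacobians are nonsingular, the rate is superlinear. It is quadratic under strong semismoothness, provided one index in the steplength update is changed. Two examples show that the original statements cannot be kept literally: one isolated stationary point is not enough, and the printed update may give only the order of the secant method.

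**Keywords:** Semismooth equations, generalized Newton methods, direct search, global convergence, counterexamples.

## 1 Introduction

We are concerned with the nonlinear system

$$H(x)=0,\qquad H=\Phi\circ G, \tag{1}$$

where $\Phi:\mathbb R^m\to\mathbb R^n$ is locally Lipschitzian and $G:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitzian Jacobian $G'$. These assumptions are in force throughout. Given a starting point $x_0$, we put

$$\theta(x)=\tfrac12\|H(x)\|^2,\qquad \mathcal L=\{x:\theta(x)\le\theta(x_0)\},$$

and, when $\theta$ is a $C^1$-function, $\mathcal S=\{x\in\mathcal L:\nabla\theta(x)=0\}$.

Newton methods for semismooth equations were analyzed in Refs. 2-3, and finite difference versions for composite functions in Ref. 4. Following Refs. 5-6 on smooth systems, Pieraccini (Ref. 1) coupled such a method with a coordinate search on $\theta$. The main result of Ref. 1 has a global part (Theorem 2.2 there) and a part on the rate (Theorem 2.3 there). Both proofs are sketched. The first refers to Refs. 5-7 for the hard case, in which only search steps occur eventually. The second combines a perturbation lemma, a local convergence theorem adapted from Ref. 4 and an argument from Ref. 8.

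We replace these chains of results by two direct arguments. The statements need two corrections, since as printed they are false.

* The global theorem assumes that $\mathcal S$ "contains an isolated point". This is insufficient, even when that point is an accumulation point of the iterates (Example 3.1). Presumably all points of $\mathcal S$ were meant to be isolated. We prove the theorem under that hypothesis, and in fact under a weaker one.
* The printed steplength update contains $\|H(x_k)\|$, and with it the claimed quadratic rate fails (Example 3.2). We prove the quadratic rate with $\|H(x_{k+1})\|$ in its place. The superlinear assertion needs no correction, and we prove it for both updates.

The closest earlier work on the global part is the theory of coordinate and pattern search (Refs. 9-12). There, a lattice argument gives one stationary accumulation point. Stationarity of all accumulation points is obtained by summing decreases along the iterates, under the requirement that each step be as good as the best of all trial points (Refs. 10-11). For general pattern searches this conclusion can fail (Ref. 13).

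The method of Ref. 1 does not meet that requirement, because it may move forward without examining the backward points. Our observation is that its *backward* steps do meet it, and that no coordinate can oscillate without backward steps. It then suffices to bound the downcrossings of an interval, a device familiar from Doob's martingale convergence theorem (Ref. 14). The lattice argument and the summation are taken from Refs. 9-11. For the rate we use the standard Newton error identity and unit step argument (Refs. 2-4, 8). Applying them directly to the convergent sequence removes the need for a perturbation lemma or a local convergence theorem.

Section 2 contains the method and the proofs. Section 3 contains the two examples, on which the proofs do not depend, and Section 4 some closing comments.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_\infty$ for the maximum norm and $e_j$ for the coordinate vectors. The set $\partial_B\Phi(y)$ consists of all limits of Jacobians $\Phi'(y_l)$ at points of differentiability $y_l\to y$. If $y_k\to y$ and $U_k\in\partial_B\Phi(y_k)$, then $\{U_k\}$ is bounded by the Lipschitz property, and its accumulation points lie in $\partial_B\Phi(y)$ by a diagonal argument. Semismoothness enters only through its basic estimate.

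**Proposition 1.1** (Refs. 2-3). *If $\Phi$ is semismooth at $y$, then*

$$\Phi(y+d)-\Phi(y)-Ud=o(\|d\|)\qquad\text{as } d\to0,\quad U\in\partial_B\Phi(y+d).$$

*If $\Phi$ is strongly semismooth at $y$, the same holds with $O(\|d\|^2)$ on the right.*

## 2 Hybrid Method

For $h\ne0$, let $G_h(x)$ be the matrix with columns $(G(x+he_j)-G(x))/h$. The pseudo Jacobian of $H$ is

$$J(x)=\{UG'(x):U\in\partial_B\Phi(G(x))\}.$$

Fix $\beta,\lambda\in(0,1)$, a positive integer $M$ and $\varepsilon_0>0$. Iteration $k$ of the method of Ref. 1 runs as follows, and ends as soon as $x_{k+1}$ and $\varepsilon_{k+1}$ are defined.

**Step 1.** Choose $U_k\in\partial_B\Phi(G(x_k))$ and set $\delta_k=\varepsilon_k$.

**Step 2.** Carry out (N) and then (S) with $h=\delta_k$. If both fail, do the same with $h=-\delta_k$.

(N) *Newton step.* If $W=U_kG_h(x_k)$ is nonsingular, put $d=-W^{-1}H(x_k)$ and look for the least $j\in\{0,\dots,M\}$ with

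$$\|H(x_k+\lambda^jd)\|<(1-\lambda^j\beta)\|H(x_k)\|. \tag{2}$$

If there is one, set $x_{k+1}=x_k+\lambda^jd$ and

$$\varepsilon_{k+1}=\min(\delta_k,\|x_{k+1}-x_k\|,\|H(x_k)\|). \tag{3}$$

(S) *Search step.* Let $\xi$ minimize $\theta$ among the points $x_k+he_j$, $j=1,\dots,n$. If $\theta(\xi)<\theta(x_k)$, set $x_{k+1}=\xi$ and $\varepsilon_{k+1}=\delta_k$.

**Step 3.** Halve $\delta_k$ and return to Step 2.

In Ref. 1, (N) is called the b-method and (S) the a-method. Besides the printed update (3), we consider

$$\varepsilon_{k+1}=\min(\delta_k,\|x_{k+1}-x_k\|,\|H(x_{k+1})\|). \tag{4}$$

Unless an update is specified, the results hold for both.

The method stops if $H(x_k)=0$. If $\theta$ is differentiable and iteration $k$ never ends, then $\theta(x_k\pm te_j)\ge\theta(x_k)$ for all $j$ and arbitrarily small $t>0$, so $\nabla\theta(x_k)=0$. As in Ref. 1, we therefore consider infinite sequences $\{x_k\}$. From now on $\delta_k$ denotes its final value in iteration $k$. We have $\theta(x_{k+1})<\theta(x_k)$ and $\varepsilon_{k+1}\le\delta_k\le\varepsilon_k$.

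**Lemma 2.1** *Let $\{x_k\}$ be bounded. Then $\varepsilon_k\to0$. If there are infinitely many Newton steps, then also $H(x_k)\to0$.*

*Proof.* Each Newton step multiplies $\|H\|$ by less than $1-\lambda^M\beta$ and gives $\varepsilon_{k+1}\le\|H(x_k)\|$. If there are infinitely many, both assertions follow by monotonicity.

Otherwise $\varepsilon_k$ eventually changes only by halving. If it did not tend to zero, it would eventually equal a constant $\varepsilon$. Infinitely many distinct iterates would then lie in a bounded subset of a translate of $\varepsilon\mathbb Z^n$, which is impossible. $\square$

**Theorem 2.1** *Let $\theta$ be a $C^1$-function and let $\mathcal L$ be compact.*

*(i) At least one accumulation point of $\{x_k\}$ is stationary for $\theta$.*

*(ii) Suppose that all points of $\mathcal S$ are isolated or, more generally, that none of the sets $\mathcal S_i=\{e_i^Tx:x\in\mathcal S\}$ contains an interval of positive length. Then every accumulation point of $\{x_k\}$ is stationary for $\theta$.*

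*Proof.* The iterates lie in $\mathcal L$, so accumulation points exist. If there are infinitely many Newton steps, then $\theta(x_k)\to0$. Every accumulation point then minimizes $\theta$ and is stationary. Discarding finitely many iterations, we may thus assume that all steps are search steps.

By the mean value theorem and the uniform continuity of $\nabla\theta$ on bounded sets,

$$\min_{j,\pm}\theta(x\pm te_j)=\theta(x)-t\|\nabla\theta(x)\|_\infty+o(t)\qquad(t\downarrow0), \tag{5}$$

uniformly for $x\in\mathcal L$. Since $\varepsilon_k\to0$, Step 3 is reached in infinitely many iterations. In these, the left side of (5) with $x=x_k$, $t=\varepsilon_k$ is at least $\theta(x_k)$. Hence $\nabla\theta(x_k)\to0$ along them, which proves (i).

For (ii), it now suffices to show that each coordinate $u_k=e_i^Tx_k$ converges. Suppose that one does not. As $\mathcal S_i$ is compact and contains no interval, we can choose

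$$\liminf u_k<a<b<\limsup u_k,\qquad [a,b]\cap\mathcal S_i=\emptyset.$$

By compactness, there is $c>0$ such that $\|\nabla\theta(x)\|_\infty\ge2c$ whenever $x\in\mathcal L$ and $e_i^Tx\in[a,b]$. We claim that

$$\theta(x_k)-\theta(x_{k+1})\ge c\,(u_k-u_{k+1})\qquad\text{for all large $k$ with } u_k\in[a,b]. \tag{6}$$

The right side is positive only if $x_{k+1}=x_k-\delta_ke_i$. In that case all the forward points $x_k+\delta_ke_j$ were rejected, and $x_{k+1}$ is the best backward point. So $x_{k+1}$ attains the minimum in (5) for $x=x_k$, $t=\delta_k$, and the decrease is at least $2c\delta_k-o(\delta_k)\ge c\delta_k$. This proves (6).

There are arbitrarily large $p<q$ with $u_p>b$, $u_q<a$ and $u_k\in[a,b]$ for $p<k<q$. Summing (6) over these $k$ gives

$$\theta(x_{p+1})-\theta(x_q)\ge c\,(u_{p+1}-u_q)\ge c\,(b-a-\varepsilon_p).$$

As $p\to\infty$, the left side tends to zero because $\{\theta(x_k)\}$ converges. The right side tends to $c(b-a)>0$, a contradiction. $\square$

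**Remark 2.1** *The proof gives slightly more. With infinitely many Newton steps, every accumulation point solves (1), whatever $\mathcal S$ is. With finitely many, the hypothesis of (ii) makes the whole sequence converge.*

The result on the rate needs no assumption on $\theta$, $\mathcal L$ or $\mathcal S$.

**Theorem 2.2** *Suppose that $x_k\to x^*$, where $H(x^*)=0$ and all matrices in $J(x^*)$ are nonsingular. Put $r_k=\|x_k-x^*\|$.*

*(i) If $\Phi$ is semismooth at $G(x^*)$, then $r_{k+1}=o(r_k)$.*

*(ii) If $\Phi$ is strongly semismooth at $G(x^*)$, then $r_{k+1}=O(r_kr_{k-1})$ with update (3), and $r_{k+1}=O(r_k^2)$ with update (4).*

*Proof.* Since $\|H(x_k)\|$ decreases strictly, $H(x_k)\neq0$ and $r_k>0$. Let $A_k=G_{\varepsilon_k}(x_k)$ and $y_k=G(x_k)-G(x^*)$. The $j$-th column of $A_k$ is the mean of $G'(\cdot)e_j$ over the segment from $x_k$ to $x_k+\varepsilon_ke_j$. As $G'$ is locally Lipschitzian,

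$$A_k=G'(x^*)+O(r_k+\varepsilon_k),\qquad y_k=G'(x^*)(x_k-x^*)+O(r_k^2). \tag{7}$$

The first matrix tried in iteration $k$ is $W_k=U_kA_k$. By (7) and Lemma 2.1, $\{W_k\}$ is bounded and its accumulation points lie in $J(x^*)$. Thus, for large $k$, $\det W_k$ stays away from zero and $W_k^{-1}$ is bounded. The first trial point $z_k=x_k-W_k^{-1}H(x_k)$ satisfies

$$W_k(z_k-x^*)=U_k\big[A_k(x_k-x^*)-y_k\big]-\big[\Phi(G(x_k))-\Phi(G(x^*))-U_ky_k\big]. \tag{8}$$

The first bracket is $O(r_k(r_k+\varepsilon_k))$ by (7), and the second is $o(r_k)$ by Proposition 1.1. Therefore $\|z_k-x^*\|=o(r_k)$. For large $k$ this gives $r_k\le2\|z_k-x_k\|=O(\|H(x_k)\|)$. Since $H$ is locally Lipschitzian,

$$\|H(z_k)\|=O(\|z_k-x^*\|)=o(r_k)=o(\|H(x_k)\|).$$

So (2) eventually holds with $j=0$, and $x_{k+1}=z_k$. This proves (i).

Under strong semismoothness the second bracket in (8) is $O(r_k^2)$, so $r_{k+1}=O(r_k(r_k+\varepsilon_k))$. All late steps are Newton steps. Hence (3) gives $\varepsilon_k\le\|H(x_{k-1})\|=O(r_{k-1})$, while (4) gives $\varepsilon_k\le\|H(x_k)\|=O(r_k)$. This proves (ii). $\square$

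## 3 Counterexamples

**Example 3.1. One Isolated Stationary Point.** We construct a $C^\infty$ problem with $n=m=3$ in which $\mathcal L$ is compact, one accumulation point of $\{x_k\}$ is an isolated point of $\mathcal S$, and other accumulation points are not stationary. This contradicts the literal statement of Theorem 2.2 of Ref. 1. The example is in the spirit of Ref. 13, but has to obey the particular rules of Section 2.

*The path.* Draw a polygonal spiral in $\mathbb R^2$ that starts at the origin in direction $e_1$ and turns left by a right angle at each corner. Side $\nu=1,2,\dots$ has length

$$\ell_\nu=1+7\tau_\nu,\qquad\tau_\nu=2^{-\nu}.$$

Since $\ell_\nu/\tau_\nu$ is odd, side $\nu$ can be traversed by *long* steps of length $2\tau_\nu$, followed by one *short* step of length $\tau_\nu$. Let $p_0,p_1,\dots$ be the points visited. The starting corners of sides $\nu$ and $\nu+4$ differ by $O(\tau_\nu)$, so the accumulation points of $\{p_k\}$ form the boundary $Q$ of a unit square.

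If the step from $p_k$ runs along side $\nu$, let $T_k$ consist of the four points $p_k\pm2\tau_\nu e_j$, together with the four points $p_k\pm\tau_\nu e_j$ if the step is short. Then

$$T_k\cap\{p_l:l>k\}=\{p_{k+1}\},\qquad T_k\cap Q=\emptyset. \tag{9}$$

To see this, move side $\nu$ to $[0,\ell_\nu]\times\{0\}$, with side $\nu+1$ rising from its right end. The heights of the later horizontal sides are the partial sums of $\ell_{\nu+1}-\ell_{\nu+3}+\ell_{\nu+5}-\cdots$. Hence $Q$ and all sides from $\nu+2$ on lie at height at least

$$\ell_{\nu+1}-\ell_{\nu+3}=21\tau_\nu/8>2\tau_\nu,$$

which is above $T_k$. In particular, the spiral does not meet itself. The points of $T_k$ of nonzero height have abscissa less than $\ell_\nu$, so they miss side $\nu+1$. Among those of height zero, only $p_{k+1}$ is visited later. This proves (9).

*A function that decreases along the path.* The bounded set $P=\bigcup_kT_k$ contains every $p_k$ (note that $p_0\in T_1$) and accumulates only on $Q$. By (9), its points are isolated. Give $p_k$ rank $k$, and give any other $p\in P$ the least rank $k$ such that $p\in T_k$. Each rank occurs finitely often.

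Choose $C^\infty$ functions $\chi_k\ge0$, with compact supports disjoint from $Q$, equal to $1$ at the points of rank $k$ and to $0$ on the rest of $P$. Choose strictly decreasing numbers $\eta_k>0$ such that all derivatives of $\eta_k\chi_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$. Then $g=\sum_k\eta_k\chi_k$ is a nonnegative $C^\infty$ function that vanishes on $Q$ with all its derivatives. By (9), every point of $T_k\setminus\{p_{k+1}\}$ has rank at most $k$, so

$$g(p_{k+1})<g(p_k)\le g(p)\qquad\text{for } p\in T_k\setminus\{p_{k+1}\}. \tag{10}$$

*The system.* Let $q$ be the midpoint of the bottom side of $Q$, which is the limit of the sides with direction $e_1$. Take a disc $D$ about $q$ so small that the step from every $p_k\in D$ is long and has direction $e_1$. Choose $C^\infty$ functions $\psi,\rho$ on $\mathbb R^2$ such that:

* $0\le\psi\le1$, $\psi=0$ outside $D$, and $\psi(v)=\|v-q\|^2$ near $q$;
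* $\rho\ge0$, $\rho=0$ near $P\cup Q$, and $\rho(v)\to\infty$ as $\|v\|\to\infty$.

For $x=(v,z)\in\mathbb R^2\times\mathbb R$, put

$$\theta(v,z)=1+g(v)+\rho(v)+\psi(v)z+z^2.$$

This function is at least $3/4$ and has compact level sets. It is the merit function of $H=G=(\sqrt{2\theta},0,0)^T$, with $\Phi$ the identity. Every matrix $W$ in (N) has two zero rows, so only search steps occur.

*The iterates.* Start from $x_0=(p_0,0)$ and $\varepsilon_0=1$. We show by induction that $x_k=(p_k,0)$ and $\varepsilon_k=2\tau_\nu$, where $\nu$ is the side of the step from $p_k$.

A trial point $(p_k,\delta)$ with $\delta>0$ always increases $\theta$. So does $(p_k,-\delta)$ if $p_k\notin D$. If $p_k\in D$, the latter point is never examined, since the first forward search succeeds. By (10), the method therefore takes each long step without halving and each short step after exactly one halving. As $\tau_\nu=2\tau_{\nu+1}$, the induction is complete.

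The accumulation points thus form $Q\times\{0\}$. For $v\in Q$ close to $q$ but different from it,

$$\frac{\partial\theta}{\partial z}(v,0)=\|v-q\|^2>0,$$

so $(v,0)$ is not stationary. Finally, near $(q,0)$ the equation $\nabla\theta=0$ reads

$$z=-\tfrac12\|v-q\|^2,\qquad\nabla g(v)=\|v-q\|^2(v-q).$$

Since $\nabla g(v)=O(\|v-q\|^4)$, its only solution in a small neighborhood is $(q,0)$. As $\theta(q,0)=1<\theta(x_0)$, this is an isolated point of $\mathcal S$.

**Example 3.2. The Printed Update.** Let $n=m=1$, let $\Phi$ be the identity, and let $H(x)=G(x)=x+x^2$. Then $\theta$ has compact level sets and three stationary points, $\Phi$ is strongly semismooth, and $J(0)=\{1\}$. Use update (3) with $x_0=\varepsilon_0=(1-\beta)/4$.

If $0<x_k\le\varepsilon_k\le\varepsilon_0$, the first trial point is $\gamma_kx_k$, where

$$0<\gamma_k=\frac{x_k+\varepsilon_k}{1+2x_k+\varepsilon_k}<\frac{1-\beta}{2}.$$

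It is accepted because $0<H(\gamma_kx_k)\le\gamma_kH(x_k)$. Update (3) then gives $\varepsilon_{k+1}=x_k-x_{k+1}\ge x_{k+1}$. By induction, these relations hold for all $k$. Hence $x_k\to0$ and

$$x_{k+1}=\frac{x_kx_{k-1}}{1+x_k+x_{k-1}}\qquad(k\ge1),$$

which is the secant iteration. The numbers $w_k=x_k/(1+x_k)$ satisfy $w_{k+1}=w_kw_{k-1}$. The order of convergence is therefore $(1+\sqrt5)/2$, and

$$x_{k+1}/x_k^2\sim w_{k+1}/w_k^2=1/w_{k-2}\to\infty.$$

So the quadratic assertion in Theorem 2.3 of Ref. 1 fails for update (3), and the bound $O(r_kr_{k-1})$ in our Theorem 2.2 is attained.

## 4 Conclusions and Perspectives

The convergence theory of the hybrid method rests on the one-sided inequality (6) and the error identity (8). The superlinear assertion of Ref. 1 holds as printed. The global and quadratic assertions are false in their literal form, and they hold in full after the two corrections of Section 1.

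Inequality (6) uses the fact that every forward point is examined before any backward one. We have not studied whether Theorem 2.1(ii) extends to searches that interleave the two, or to nonmonotone variants such as that of Ref. 6.
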